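# What Is a Strong Corrector Worth? An Exchange Rate Between Oracles in a Consensus Swarm

Claude

*Autonomous unpublished manuscript*

## Abstract

A consensus swarm on a connected undirected graph is corrected by oracles of unequal strengths, and its error is the coherence $H$. We ask which fleets of oracles can be seated so that $H\le\varepsilon$. From the Laplacian spectrum and the target we compute two numbers, $\theta$ and $D$, and assign an oracle of strength $w$ the *worth* $w/(\theta+w)$. Total worth $D$ suffices on every graph. On vertex-transitive graphs, total worth $D/2$ is necessary. The factor 2 is sharp, but it falls to $1+o(1)$ on complete graphs as $D\to\infty$, and on tori of dimension at least two in a dilute limit. For vertex-transitive swarms this determines the least budget under any continuous nondecreasing cost–quality law, up to the same factor and the price of one oracle. On the unanchored ring we find the optimum in a continuum limit: each oracle size occupies its own arc, equally spaced. On arbitrary graphs with a fixed cost and strength per candidate, we obtain a randomized $(2+\delta)$-approximation of the least budget with no slack in the error.

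## 1 Introduction

Itkin [1] models a swarm of unreliable agents as a consensus network in which paid oracles pin nodes toward the truth. An oracle of cost $c$ pins with strength $w(c)$. On the complete graph, he shows that a concave law calls for an equal spread of the budget, and that a sufficiently convex law calls for a single oracle. These cases leave out other graphs, finite ladders of model sizes, and the S-shaped law that he measures for code tracing.

Behind the choice of sizes lies a question that involves no prices: *how many weak oracles does one strong oracle replace?* It is not clear that such a rate exists, since oracles interact through the whole graph and each fleet has its own best seating. We show that on symmetric swarms it does exist, up to a factor that is at most 2 and often tends to 1.

There are four results.

- **An additive test for fleets** (Theorem 1). A fleet can meet the target on any graph if its total worth reaches a demand $D$. On vertex-transitive graphs it cannot if its worth is below $D/\Lambda$, for an explicit $\Lambda\le2$.
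- **The frontier for general laws** (Theorem 2, Corollary 1). On vertex-transitive graphs the least budget is read off the concave envelope of worth against cost, up to the factor $\Lambda$ and one oracle. Two sizes suffice at this accuracy.
- **The ring** (Theorem 3). The test is not asymptotically exact in one dimension. For zero anchor and many weak oracles, we solve the seating problem to leading order by a separate argument.
- **Irregular swarms** (Theorem 4). With a fixed cost and strength at each candidate, a randomized algorithm meets the target on any undirected graph at $2+\delta$ times the least cost.

## 2 Related work

*Leader selection.* The reduction in coherence is submodular, so greedy selection reaches a given error at a logarithmic multiple of the least cost [1, 2, 3]. For infinitely strong pins of equal cost, column subset selection gives constant factors when both the count and the error are relaxed [4, 5]. Theorem 4 allows arbitrary costs and strengths and does not relax the error.

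*Determinantal sampling.* Weighting a design by its determinant is an established way to control an inverse trace [4, 6, 7]. The closest antecedent of our sufficient condition is the sampler of Dereziński, Liang and Mahoney [7]. For identical oracles it implicitly gives that condition for the expected error and an expected count. We treat a prescribed fleet of unequal strengths by applying the finite free convolution inequality of Marcus, Spielman and Srivastava [8].

*Effective media.* Equality in our test is the coherent potential equation of Soven [9], which Neu and Speicher [10] connected to free probability. There it describes random impurities. Here we compare it with the *best* arrangement. The main new step is the converse, Theorem 1(ii).

*Rings.* Equal spacing is optimal for infinitely strong leaders [11, 12]. Exner [13] optimizes the ground state for identical point interactions on a loop. Theorem 3 concerns the trace, with finite and unequal strengths.

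## 3 Model

*Swarm and fleet.* Let $G$ be a connected undirected graph on $N\ge2$ nodes, with positive edge weights and Laplacian $L$. Put $M_0=L+\kappa I$, where the anchor $\kappa$ is positive except in Section 6. For a diagonal matrix $W\ge0$ of pin strengths, the coherence is
$$H(W)=\operatorname{tr}(M_0+W)^{-1}.$$
A *fleet* is a list of strengths $w_1,\dots,w_N\ge0$, where zero means no oracle. A *seating* places this list on the diagonal of $W$ in some order. We call $G$ vertex-transitive if its weight-preserving automorphisms act transitively on the nodes.

*Worth and demand.* Fix a target $0<\varepsilon<H(0)$. Let $\sigma>0$ be the uniform strength that just meets it, so that $\operatorname{tr}(M_0+\sigma I)^{-1}=\varepsilon$. Define
$$\theta=\frac N\varepsilon-\sigma,\qquad v(w)=\frac{w}{\theta+w},\qquad D=\sigma\varepsilon=Nv(\sigma).\tag{1}$$
Since $\varepsilon\le N/(\kappa+\sigma)$, we have $\theta\ge\kappa>0$. We call $v(w)$ the *worth* of an oracle and $D$ the *demand*.

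*Dispersion.* Let $\mu$ be a uniformly random eigenvalue of $M_0$, counted with multiplicity. Set
$$Y=\frac{\sigma}{\mu+\sigma},\qquad \zeta=\frac{\operatorname{Var}Y}{\mathbb EY},\qquad \Lambda=\min\{2,\ 1+7\zeta^{1/4}\}.\tag{2}$$

## 4 The worth of an oracle

**Theorem 1 (additive test).**

(i) *On every graph, a fleet with $\sum_jv(w_j)\ge D$ has a seating with $H\le\varepsilon$. One can be found in deterministic polynomial time.*

(ii) *On a vertex-transitive graph, a fleet that has a seating with $H\le\varepsilon$ satisfies $\sum_jv(w_j)\ge D/\Lambda$.*

*Proof idea.* For (i), averaging the characteristic polynomial over all seatings gives a finite free convolution, whose logarithmic derivative is a weighted average of $H$. For (ii), we add an artificial anchor, bound the effect of the oracles by the sum of their separate effects, and remove the anchor by a variational inequality. Appendices A and B give the proofs.

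The two bounds agree asymptotically when $\zeta\to0$. The next proposition, proved in Appendix C, gives cases where this happens.

**Proposition 1 (small dispersion).** *Let $G$ be unweighted and regular, and let $\lambda_2$ be the least positive eigenvalue of $L$. Then*
$$\zeta\le\min\Big\{\frac1\sigma,\ \frac1D+\frac{\sigma}{\lambda_2}\Big\}.$$
*In particular, $\zeta\le1/D+N^{-1/2}$ on $K_N$. On the tori $\mathbb Z_n^d$ with fixed $d\ge2$, we have $\zeta\to0$ whenever $\sigma\to0$ and $N\sigma\to\infty$, uniformly in $\kappa$.*

**Remark 1 (the factor 2 is sharp).** Place one oracle on $K_N$ and take its coherence as the target. As its strength tends to infinity and $\kappa\to0$, we get $\varepsilon\to2-2/N$. In this limit $\sigma$ solves $1/\sigma+(N-1)/(N+\sigma)=\varepsilon$. Hence $\sigma\to1$ and $D\to2$ as $N\to\infty$, although the fleet has worth at most 1. The product of $K_N$ with a cycle of vanishing edge weight, with one oracle per clique, gives the same ratio for arbitrarily large fleets.

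## 5 The budget–correctness frontier

Let the available prices form a compact set $\mathcal C\subset[0,\infty)$ containing 0. A *law* is a continuous nondecreasing function $w$ on $\mathcal C$ with $w(0)=0$. This includes every finite ladder of models. Assume $\max w\ge\sigma$, since otherwise the target cannot be met. The frontier is
$$B^\star=\min\Big\{\sum_ic_i:\ c_i\in\mathcal C,\ H\big(\operatorname{diag}w(c_i)\big)\le\varepsilon\Big\}.$$
We compare it with a scalar problem over probability measures $\nu$ on $\mathcal C$:
$$\widehat B=N\min\big\{\mathbb E_\nu c:\ \mathbb E_\nu v(w(c))\ge v(\sigma)\big\}.\tag{3}$$
Thus $\widehat B/N$ is the first point at which the concave envelope of $v\circ w$ reaches $D/N$. The optimum lies on the boundary of a compact planar convex hull, so some optimal $\nu$ is supported on at most two prices $c_-\le c_+$.

**Theorem 2 (the frontier for any law).** *On every graph, $B^\star\le\widehat B+c_+$, and this bound is met using only the sizes $c_-$ and $c_+$. On a vertex-transitive graph,*
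$$\widehat B/\Lambda\ \le\ B^\star\ \le\ \widehat B+c_+.$$

*Proof.* For the upper bound, assign the price $c_+$ to $\lceil N\nu(\{c_+\})\rceil$ members of the fleet and $c_-$ to the rest. Then apply Theorem 1(i).

For the lower bound, take a feasible allocation and order its strengths as $w_1\ge\dots\ge w_N$. Put $k=\lceil N/\Lambda\rceil$ and $m=w_k$. Let $\nu$ give mass $\Lambda/N$ to each of $c_1,\dots,c_{k-1}$, and the remaining mass to $c_k$. Then $N\mathbb E_\nu c\le\Lambda\sum_ic_i$, so it suffices to show that $\nu$ is feasible in (3). This is clear if $m\ge\sigma$.

If $m<\sigma$, raise the anchor to $\kappa+m$ and replace each $w_i$ by $(w_i-m)_+$. The target is still met. The parameters become $\sigma-m$, $\theta+m$ and $\zeta(\sigma-m)/\sigma\le\zeta$. Theorem 1(ii) gives
$$\mathbb E_\nu\frac{w-m}{\theta+w}=\frac\Lambda N\sum_{i<k}\frac{w_i-m}{\theta+w_i}\ \ge\ \frac{\sigma-m}{\theta+\sigma}.$$
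This says that $\mathbb E_\nu(\theta+w)^{-1}\le(\theta+\sigma)^{-1}$, which is the constraint in (3). ∎

**Corollary 1 (which size to buy).**

(i) *Suppose $c^\circ>0$ maximizes $v(w(c))/c$ and $w(c^\circ)\ge\sigma$. Then $\lceil D/v(w(c^\circ))\rceil$ oracles of this size can meet the target on any graph. On a vertex-transitive graph they cost at most $\Lambda B^\star+c^\circ$.*

*Now let $\mathcal C$ be an interval, let $w$ be $C^2$ in its interior, and let $b$ be the least price with $w(b)=\sigma$. The equal spread then costs $Nb$.*

(ii) *If $(\theta+w)w''\le2(w')^2$ throughout, then $Nb\le\Lambda B^\star$ on a vertex-transitive graph.*

(iii) *If $b$ is interior and $(\theta+w)w''>2(w')^2$ at $b$, then $B^\star<Nb$ on any graph.*

*Proof.* In (i), a mixture of $0$ and $c^\circ$ solves (3). For the other parts, note that $(v\circ w)''$ has the sign of $(\theta+w)w''-2(w')^2$. In (ii), Jensen's inequality gives $\widehat B=Nb$. In (iii), change two prices of the equal spread to $b\pm t$ for small $t$. The total worth now exceeds $D$, so one price can be lowered slightly and Theorem 1(i) still applies. ∎

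**Remark 2 (the curvature constant).** On $K_N$, condition (iii) reads
$$(N+\kappa+w)\,w''>\Big(2+\frac2{\kappa+\sigma}\Big)(w')^2.$$
The constant 3 in [1] is sufficient for full concentration. When $\kappa+\sigma>2$, the equal spread is already beaten below that constant.

**Remark 3 (the size barely depends on the graph).** By (1), $\theta=(N/\varepsilon)(1-D/N)$. If $k$ oracles can correct a vertex-transitive swarm, then $D\le2k$. For $k\ll N$, the exchange rate is therefore fixed by the per-agent target $\varepsilon/N$, up to a factor $1+O(k/N)$. The graph mainly determines how many oracles to buy.

For example, let $w(c)=c^p$ with $p>1$. Part (i) selects the strength $(p-1)\theta$, provided it is available and at least $\sigma$, and buys $\lceil pD/(p-1)\rceil$ copies.

## 6 The ring

On a ring with $\kappa=0$, consider $k$ equally spaced pins of infinite strength, where $1\ll k\ll N$. They give $\varepsilon/N\sim N/(6k)$, while $\varepsilon/N\sim1/(2\sqrt\sigma)$. Hence $D\sim3k/2$, and the additive test overestimates the count.

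The correct quantity here is the integrated error over one period of an infinite wire pinned with strength $w$ at spacing $\ell$:
$$F(\ell,w)=\frac{\ell\,(w\ell+6)}{6w}\sqrt{\frac{w\ell}{w\ell+4}}.$$
For a fleet whose positive strengths are $w_1,\dots,w_k$, with $k\ge1$, put
$$\Phi=\min\Big\{\sum_jF(\ell_j,w_j):\ \ell_j\ge0,\ \sum_j\ell_j=N\Big\}.$$

**Theorem 3 (separate arcs are asymptotically optimal).** *Let $G$ be the unweighted cycle, with $\kappa=0$.*

(i) *Every seating has $H\ge\Phi-N/6$.*

(ii) *Fix positive numbers $a_1,\dots,a_m$ and $\rho_1,\dots,\rho_m$. Let the fleet contain $\lfloor\rho_itN\rfloor$ oracles of strength $ta_i$ for each $i$. If $t\to0$ and $tN\to\infty$, the least coherence is $(1+o(1))\Phi$. This value is attained by giving each size its own arc and spacing it equally there, up to rounding.*

*Proof idea.* The resistance to ground satisfies a planar differential equation along the ring, with a jump at each oracle. We construct a potential on that plane whose increments bound the error from below, with equality on optimal equally spaced arrays. See Appendix D.

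It is natural to expect that weak oracles should fill the gaps between strong ones. In this limit, doing so gains nothing at leading order.

## 7 Irregular swarms

Theorem 1(ii) can fail badly without symmetry. Take a clique of $n^2$ nodes with very heavy edges, attach $n$ further nodes by very light edges, and let $\kappa\to0$. Put unit pins on the $n$ outliers and on $n$ clique nodes. In the limit this meets $\varepsilon=2n$, for which $D=n+1$. Yet the worth of the fleet tends to 4 as $n\to\infty$.

The inequality behind Theorem 1(ii) does survive, with $\sigma$ replaced by a field that varies over the nodes. We apply it to Problem 2 of [1]. Each candidate node $i$ has a fixed cost $c_i>0$ and strength $w_i>0$. Here $B^\star$ is the least cost $c(R)$ of a set of candidates with $H(R)\le\varepsilon$.

**Theorem 4 (factor $2+\delta$ on every graph).** *Fix $\delta>0$. For every feasible instance with rational data, a randomized algorithm returns, with probability at least $1/2$, a set $R$ with*
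$$H(R)\le\varepsilon,\qquad c(R)\le(2+\delta)B^\star.$$
*Its number of arithmetic operations is polynomial in the input length.*

*Proof idea.* Multiplicative updates produce a determinantal distribution with nearly optimal expected error and about twice the optimal expected cost. Submodularity and a variance bound show that one sample meets both requirements with probability bounded away from zero. See Appendix E.

## 8 Conclusion

On a vertex-transitive swarm, an oracle of strength $w$ counts as $w/(\theta+w)$ of a perfect one, and these contributions add up to within the factor $\Lambda\le2$. Choosing between a few strong correctors and many weak ones then reduces to a scalar problem, whatever the shape of the law. The same comparison inequality controls the least budget on irregular graphs.

## 9 Limitations

All results concern linear consensus on undirected graphs. We do not claim that the exponent $1/4$ in (2) is optimal. The ring result assumes zero anchor and is exact only in the stated limit. The exponent in the running time of Theorem 4 depends on $\delta$, and we do not know whether an efficient algorithm can beat the factor 2.

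## Appendix A: Proof of Theorem 1(i)

For a real-rooted polynomial $p$ of degree $N$ and a number $h>0$, let $\mathcal K_p(h)$ be the unique point to the right of all roots at which $p'/p=Nh$. We use the following result [8, Theorems 1.1, 1.2 and 1.7]. If $p$ and $q$ are monic and real-rooted of degree $N$, then so is
$$r(z)=\frac1{N!}\sum_{k=0}^Np^{(k)}(z)\,q^{(N-k)}(0),$$
and
$$\mathcal K_r(h)\le\mathcal K_p(h)+\mathcal K_q(h)-1/h.$$

Take $p(z)=\det(zI+M_0)$, $q(z)=\prod_j(z+w_j)$ and $h=\varepsilon/N$. Let $W$ be a uniformly random seating, and let $e_k$ denote the $k$th elementary symmetric polynomial. Expansion in principal minors gives
$$\mathbb E\det(zI+M_0+W)=\sum_k\frac{e_k(w)}{\binom Nk}\,\frac{p^{(k)}(z)}{k!}=r(z).$$

By definition, $\mathcal K_p(h)=\sigma$. The hypothesis $\sum_jv(w_j)\ge D$ is equivalent to $\sum_j(\theta+w_j)^{-1}\le\varepsilon$, so $\mathcal K_q(h)\le\theta$. Hence $\mathcal K_r(h)\le\sigma+\theta-1/h=0$. Since $r'/r$ decreases to the right of the roots,
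$$\varepsilon\ \ge\ \frac{r'(0)}{r(0)}=\frac{\mathbb E[\det(M_0+W)\,H(W)]}{\mathbb E\det(M_0+W)}.$$
Some seating therefore has $H\le\varepsilon$.

To find it, seat the oracles one at a time. The last ratio is a weighted average of the corresponding ratios conditioned on the next seat, so some choice does not increase it. Suppose the seated oracles give the matrix $M'$, the free nodes form the set $J$, and the remaining strengths are $w'$. The conditional expected polynomial is
$$\sum_k\frac{e_k(w')}{\binom{|J|}k}\,[x^k]\det(zI+M'+xI_J),$$
where $I_J$ is the diagonal indicator of $J$. It can be computed by interpolation. ∎

## Appendix B: Proof of Theorem 1(ii)

We use the standard fact that a positive definite symmetric matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.

**Lemma 1 (comparison with a reference field).** *Let $M$ be such a matrix, let $S,W\ge0$ be diagonal, and let $\tau>0$. Put*
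$$Q=(M+S)^{-1},\quad P=(M+\tau S)^{-1},\quad U=(I+PS)Q,\quad T=\operatorname{diag}\Big(\frac{w_i}{1+w_iP_{ii}}\Big).$$
*Then, for every $j$,*
$$\big[(M+W)^{-1}\big]_{jj}\ \ge\ \big[Q+Q(S+SPS)Q-U^\top TU\big]_{jj}.$$

*Proof.* For $A\succ0$, $C\succeq0$ and vectors $a,f$,
$$(a+Cf)^\top(A+C)^{-1}(a+Cf)=\max_x\big[2x^\top(a+Cf)-x^\top(A+C)x\big]\le a^\top A^{-1}a+f^\top Cf.$$
Take $A=M+W$ and $C=\tau S$. Let $a$ be the $j$th basis vector and let $f=Qa$. With $X=I+\tau SQ$ and $P_W=(M+\tau S+W)^{-1}$, we obtain
$$\big[(M+W)^{-1}\big]_{jj}\ge\big[X^\top P_WX-\tau QSQ\big]_{jj}.\tag{4}$$

All matrices in the resolvent identity $P=P_W+PWP_W$ are entrywise nonnegative. Keeping one term of the product gives $P_{ik}\ge(1+w_iP_{ii})(P_W)_{ik}$. Thus $WP_W\le TP$ entrywise, and so $P_W\ge P-PTP$ entrywise.

Since $X$ is entrywise nonnegative, we may substitute this bound in (4). The lemma follows from the identities
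$$PX=P(M+S+\tau S)Q=U,\qquad X^\top PX=Q+\tau QSQ+Q(S+SPS)Q.\qquad∎$$

*Reduction to the spectrum.* Apply the lemma with $M=M_0$ and $S=\sigma I$. Write
$$Z=\frac{\sigma}{\mu+\tau\sigma}=\frac{Y}{1+(\tau-1)Y}\le\frac1\tau,\qquad y=\mathbb EY=\frac DN,\qquad z=\mathbb EZ.$$
By transitivity, every function of $M_0$ has constant diagonal. In particular $P_{ii}=z/\sigma$. Summing over $j$ gives
$$H(W)\ge\varepsilon+\frac N\sigma\,\mathbb E[Y^2(1+Z)]-\frac{\operatorname{tr}T}{\sigma^2}\,\mathbb E[Y^2(1+Z)^2].$$
So $H(W)\le\varepsilon$ implies
$$\operatorname{tr}T\ge\frac{N\sigma}{r_\tau},\qquad r_\tau=\frac{\mathbb E[Y^2(1+Z)^2]}{\mathbb E[Y^2(1+Z)]}\le1+\frac1\tau.$$
Next, $v(w_i)\ge T_{ii}\min\{1/\theta,z/\sigma\}$, and $\theta=\sigma(1-y)/y$. Therefore
$$\sum_iv(w_i)\ge D/\Lambda_\tau,\qquad \Lambda_\tau=r_\tau\max\{1-y,\ y/z\}.$$
At $\tau=1$ we have $z=y$, so $\Lambda_1\le2$. It remains to find $\tau$ with $\Lambda_\tau\le1+7a$ when $a=\zeta^{1/4}\le1/7$. Note that $a>0$, because $M_0$ is not a scalar matrix.

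*Case $y\le a^2$.* Put $\eta=\mathbb EY^2/y=y+\zeta\le2a^2$, and take $\tau=\eta^{-1/2}\ge1$. Jensen's inequality under the measure weighted by $Y$ gives $z\ge y/(1+(\tau-1)\eta)$. Hence
$$\Lambda_\tau\le(1+\sqrt\eta)^2\le(1+2a)^2\le1+7a.$$

*Case $y>a^2$.* Take $\tau=a/\sqrt y<1$, and put $Z_0=y/(1-y+\tau y)$. Both $Z$ and $Y^2(1+Z)$ are now convex functions of $Y\in[0,1]$. Thus
$$z\ge Z_0,\qquad \mathbb E[Y^2(1+Z)]\ge y^2(1+Z_0).$$
Also,
$$y\,|Z-Z_0|=\frac{Z_0|Y-y|}{1-Y+\tau Y}\le\frac{Z_0|Y-y|}{\tau},$$
which, together with $Z\le1/\tau$, gives
$$|Y(1+Z)-y(1+Z_0)|\le\frac2\tau(1+Z_0)|Y-y|.$$
The standard deviation of $Y$ is $\sqrt{\zeta y}=a\tau y$. The triangle inequality in $L^2$ therefore yields $r_\tau\le(1+Z_0)(1+2a)^2$. Finally, $\max\{1-y,y/z\}\le1-y+\tau y$, so
$$\Lambda_\tau\le(1+\tau y)(1+2a)^2\le(1+a)(1+2a)^2\le1+7a.\qquad∎$$

## Appendix C: Proof of Proposition 1

If the degree is $k$, then $\mu$ has mean $\bar\mu=k+\kappa$ and variance $k$. Put $Y_0=\sigma/(\bar\mu+\sigma)$. Then $\mathbb EY\ge Y_0$ and $|Y-Y_0|\le|\mu-\bar\mu|/(\bar\mu+\sigma)$. Hence
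$$\zeta\le\frac{k}{\sigma(\bar\mu+\sigma)}\le\frac1\sigma.$$

Next, $\zeta\le\mathbb EY^2/\mathbb EY$. The $N$ values of $Y$ sum to $D$. One of them is at most 1 and the others are at most $\sigma/\lambda_2$. This gives the second bound. On $K_N$, use $\lambda_2=N$ and consider the cases $\sigma\ge\sqrt N$ and $\sigma<\sqrt N$.

For the torus, put $s=\kappa+\sigma$ and let $\lambda$ be a random eigenvalue of $L$. Then
$$\zeta\le\frac{\sigma\,\mathbb E(\lambda+s)^{-2}}{\mathbb E(\lambda+s)^{-1}}\le\frac\sigma s.$$
This settles the case $s\ge\sqrt\sigma$, so assume $s\to0$ and $Ns\to\infty$. The eigenvalues are comparable to $|\xi|^2/n^2$, for integer vectors $\xi\in(-n/2,n/2]^d$. The numerator is therefore at most
$$\frac1{Ns}+C_d\int_{|x|\le\sqrt d}\frac{s\,dx}{(|x|^2+s)^2}.$$
For $d\ge3$ this is $o(1)$, while the denominator is at least $1/(4d+s)$. For $d=2$ it is $O(1)$, while the denominator is at least a constant times $\log(1/s)$. ∎

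## Appendix D: Proof of Theorem 3

*Passing to a wire.* Replace each edge by a wire of unit length and unit resistance. Connect each oracle to ground by a conductance equal to its strength. Let $g_\circ(x)$ be the resistance from $x$ to ground, so that $H$ is the sum of $g_\circ$ over the nodes.

On an edge $e$, parametrized by $x\in[0,1]$, the function $g_\circ$ exceeds its linear interpolant by $(1-R_e)x(1-x)$. Here $R_e\in[0,1]$ is the effective resistance between the ends of $e$. Thus
$$H\le\int g_\circ\le H+N/6.\tag{5}$$
Lift the oracles periodically to the line, and let $g$ be the resistance to ground there. The Green function of the ring is a sum of nonnegative translates of that of the line, so $g\le g_\circ$. For part (i) it suffices to prove $\int g\ge\Phi$ over one period.

*The differential equation.* Let $\alpha(x)$ and $\beta(x)$ be the resistances to ground through the left and right half-lines. Then $1/g=1/\alpha+1/\beta$. Set
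$$u=1/\alpha-1/\beta,\qquad p=ug\in(-1,1),\qquad q=1-p^2.$$
Between oracles, $\alpha'=1$ and $\beta'=-1$, so
$$g'=ug,\qquad u'=-\tfrac12(u^2+g^{-2}).\tag{6}$$
Along this motion, $\alpha+\beta=4g/q$ is constant and $p'=-2/(\alpha+\beta)$. At an oracle of strength $w$, $g$ is continuous and $u$ increases by $2w$.

Starting from $(u,g)$ with $u>0$, the motion reaches $(-u,g)$ after the length $\ell(u,g)=4gp/q$. Then $p^2=u\ell/(u\ell+4)$, and the integral of $g$ along the way is
$$\frac{\ell^2}4\Big(\frac1p-\frac p3\Big)=F(\ell,u).$$
Differentiating at fixed $u$ gives
$$\ell_g=\frac{8p}{q^2},\qquad J(u,g):=F_\ell=\frac g6\Big(\frac8q+q\Big).\tag{7}$$
Both expressions increase in $u$ and in $g$. So $F$ is strictly convex in $\ell$, with slope increasing from 0 to $\infty$.

It follows that the lengths defining $\Phi$ are positive and have a common slope $F_\ell(\ell_j,w_j)$. Since $F(t\ell,w/t)=t^2F(\ell,w)$, and $\int g$ scales in the same way, we may rescale the wire so that this slope is 1. Put $\phi(w)=\max_\ell[\ell-F(\ell,w)]$. The claim becomes
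$$\int(g-1)\,dx\ \ge\ -\sum_j\phi(w_j).\tag{8}$$

*Two properties of $\phi$.* For $u>0$ let $A(u,g)=F(\ell(u,g),u)-\ell(u,g)$. This is the integral of $g-1$ over the symmetric arc above. Hence its derivative along (6) is $A'=-2(g-1)$.

Since $A_g=\ell_g(J-1)$, the function $A(u,\cdot)$ decreases and then increases. Its minimum $-\phi(u)$ is attained at the point $g_*(u)$ where $J=1$. At that point $g_*=6q/(8+q^2)$, $A_g=0$ and $A_u=-\phi'(u)$. Substituting in $A'=-2(g-1)$ gives
$$\phi'(u)=\frac{4(1-g_*)}{u^2+g_*^{-2}}=\frac{144\,q^2(4-q)}{(8+q^2)^3}=2g_*^3\,\frac{4-q}{3q}.\tag{9}$$
The last form shows that $\phi'\ge2g_*^3$.

The rational function of $q$ in (9) has logarithmic derivative
$$\frac2q-\frac1{4-q}-\frac{6q}{8+q^2}\ge2-\frac13-\frac34>0.$$
Meanwhile $u=\sqrt{1-q}/g_*$ decreases in $q$. So $\phi'$ decreases in $u$. Also $\phi(0+)=0$, since $\ell(u,g_*)\to0$ as $u\to0$.

*The potential.* For $u>0$ define
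$$\Psi(u,g)=-\phi(u)+\int_0^g\big(A_g(u,\gamma)\big)_+\,d\gamma=\begin{cases}-\phi(u),&g\le g_*(u),\\ A(u,g),&g\ge g_*(u).\end{cases}$$
Extend $\Psi$ and $\phi$ to odd functions of $u$. Then $\Psi$ is continuous, and it is $C^1$ for $u\ne0$.

We claim that $\Psi'+2(g-1)\ge0$ between oracles. By reflection it is enough to consider $u>0$. For $g\ge g_*$ there is equality. For $g\le g_*$ the expression equals
$$\tfrac12\phi'(u)(u^2+g^{-2})+2(g-1).$$
By (9), this vanishes at $g_*$, and its $g$-derivative $2-\phi'/g^3$ is nonpositive on $(0,g_*]$. The claim follows.

By (7), $(A_g)_+$ is nondecreasing in $u>0$. Hence the odd function $\Psi+\phi$ is nondecreasing in $u$. The jump of $\Psi$ at an oracle is therefore
$$\Psi(u+2w,g)-\Psi(u,g)\ge-\big[\phi(u+2w)-\phi(u)\big]\ge-2\phi(w).$$
The last step holds because $\phi'$ is even and decreases in $|u|$.

Over one period, the integral of $\Psi'$ and the jumps of $\Psi$ sum to zero. Thus $2\int(g-1)\ge-2\sum_j\phi(w_j)$. This proves (8), and with it part (i).

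*Attainment.* In part (ii), oracles of the same strength have the same optimal length $\ell_i$. By scaling, $t\ell_i$ converges to a positive limit. So $\Phi$ has order $N/t$, and the term $N/6$ is negligible.

Put each oracle at the centre of a cell of its optimal length, keeping cells of equal strength consecutive. Cut the wire between the resulting arcs, which can only raise resistances. Within an arc, successive values of $\alpha$ just before an oracle follow the map
$$\alpha\mapsto\ell+(w+1/\alpha)^{-1},$$
and likewise for $\beta$ in the opposite direction. On $[\ell,\infty)$ this map contracts by the factor $(1+w\ell)^{-2}$, which stays bounded away from 1. An arc of $n$ cells therefore contributes $(n+O(1))F(\ell,w)$.

Rounding the positions to nodes changes every gap by a factor $1+O(t)$. By Rayleigh monotonicity it changes $\int g_\circ$ by a factor $1+O(t)$ as well. Now (5) gives $H\le(1+o(1))\Phi$. ∎

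## Appendix E: Proof of Theorem 4

We take $\delta\le1/5$ and prove the ratio $2+O(\delta)$.

*Random placements.* Attach a new leaf to each candidate $i$ by an edge of weight $w_i$. Let $M$ be the resulting grounded Laplacian, with the anchor on the original nodes $V$ only. Buying a candidate is the same as grounding its leaf.

For a positive vector $s$ on the leaves, let $S=\operatorname{diag}s$, extended by zero. Put
$$Q=(M+S)^{-1},\qquad f(s)=\sum_{j\in V}Q_{jj},\qquad x_a=s_aQ_{aa}.$$
Draw a set $R$ of leaves with probability $\det M_{-R}\prod_{a\in R}s_a/\det(M+S)$, where $M_{-R}$ omits the rows and columns in $R$. This is the determinantal process with kernel $\Gamma=S^{1/2}QS^{1/2}$, and it can be sampled in polynomially many operations [14]. Its marginals are $x_a$ and its pairwise covariances are nonpositive. Differentiating the principal-minor expansion of $\det(M+S)$ in $\kappa$ gives $\mathbb EH(R)=f(s)$.

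*A lower bound for every placement.* Apply Lemma 1 with $\tau=1$, and let $W\to\infty$ on the leaves of a set $O$. Since $0\preceq\Gamma\preceq I$, we have $(I+\Gamma)^2\preceq2(I+\Gamma)$, and so $U^\top SU\preceq2Q(S+SQS)Q$. Summing over $j\in V$ gives
$$H(O)\ge f(s)+\tfrac12\sum_a\gamma_ax_a-\sum_{a\in O}\gamma_a,\qquad \gamma_a=\frac{\sum_{j\in V}U_{aj}^2}{Q_{aa}}.\tag{10}$$
The maximum principle gives $Q_{aj}\le Q_{aa}$ for all $j$. Also $Qs\le\mathbf 1$, since $(M+S)\mathbf 1\ge s$. Hence $0\le U_{aj}\le2Q_{aa}$, and $\gamma_a\le4N/s_a$.

*Finding the field.* Consider a budget normalized to 1, with all $c_a\le1$. Start from $s=\mathbf 1$ and repeat the following step.

- If $c\cdot x>2+6\delta$, *shrink*: multiply each $s_a$ by $1-\delta c_a$.
- Otherwise record $s$ and *grow*: multiply each $s_a$ by $1+\delta\hat\gamma_a$, where $\hat\gamma=\gamma/\sum_a\gamma_a$.

Let $c(O)\le1$ and $\xi>0$. We claim that a recorded field has $f(s)\le H(O)+\xi$ within a number of steps polynomial in the input length and $\log(1+1/\xi)$.

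Suppose none does in the first $n$ steps. By (10), each growth step has
$$\sum_{a\in O}\gamma_a\ge\xi+\tfrac12\gamma\cdot x.$$
Such a step therefore increases each $s_a$ by at most $4N/\xi$. So $\log s_a\le b:=\log(1+4Nn/\xi)$ throughout. Consider the potential
$$\Pi=\log\det(M+S)-2(1+\delta)\sum_{a\in O}\log s_a.$$
We use concavity of $\log\det$ and the bound $\log(1+t)\ge t/(1+t)$. A growth step changes $\Pi$ by at most
$$\delta\,\hat\gamma\cdot x-2\delta\sum_{a\in O}\hat\gamma_a\le0.$$
A shrink step changes it by at most
$$-\delta(2+6\delta)+\frac{2\delta(1+\delta)}{1-\delta}\le-\delta^2.$$
Since $\Pi\ge\log\det M-3Nb$, the number of shrink steps is at most
$$\delta^{-2}\big(\log\det(I+M^{-1})+3Nb\big).$$
The sum $\sum_a\log s_a$ never exceeds $Nb$. It rises by at least $\delta/2$ in a growth step and falls by at most $2\delta N$ in a shrink step. Thus $n$ is at most a polynomial in the input length times $1+b$, which proves the claim.

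*Removing expensive candidates.* Let $O^\star$ be optimal, and put $r=\lceil250/\delta^3\rceil$. If $|O^\star|\le r$, enumeration finds it. Otherwise, guess a number $B\in[B^\star,(1+\delta)B^\star]$ and the set $O_1$ of the $r$ most expensive members of $O^\star$. There are polynomially many guesses.

Buy $O_1$ and absorb its pins into the base matrix. Discard every other candidate that costs more than the cheapest member of $O_1$. All remaining costs are at most $B/r$. Set $B_1=B-c(O_1)+2\delta B$.

For the analysis, extend $O^\star\setminus O_1$ greedily by gain per unit cost, until the added cost first reaches $\delta B$. If the candidates run out first, buying all of them is already good enough, and the algorithm tries that too. Otherwise we obtain a set $O$ with $c(O)\le B_1$.

Let $\lambda$ be the last greedy ratio. Submodularity [1, Theorem 1] gives
$$H(O)\le\varepsilon-\lambda\delta B,\qquad H(R)\ge H(O)-\lambda c(R)\quad\text{for every }R.\tag{11}$$
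Moreover $\lambda B\ge\Delta$, where $\Delta>0$ is the least marginal gain of a remaining candidate given all the others. The number $\Delta$ is computable and has polynomial bit length.

*Rounding.* Run the iteration with budget $B_1$ and $\xi=\delta\Delta/2$. Sample $R$ from the recorded field with the least $f$. Then
$$m:=\mathbb Ec(R)\le(2+6\delta)B_1\le5B,\qquad \operatorname{Var}c(R)\le mB/r\le\delta^3B^2/50.$$

By (11), the variable $X=c(R)+(H(R)-H(O))/\lambda$ is nonnegative, and $\mathbb EX\le m+\delta B/2$. On the event $H(R)>\varepsilon$ we have $X\ge c(R)+\delta B$. Since $\mathbb E|c(R)-m|\le\delta B/4$, it follows that
$$\Pr[H(R)>\varepsilon]\,(m+\delta B)\le m+\tfrac34\delta B.$$
Hence $\Pr[H(R)\le\varepsilon]\ge\delta/21$. Chebyshev's inequality gives $\Pr[c(R)>m+\delta B]\le\delta/50$.

With probability at least $\delta/50$, the set $O_1\cup R$ therefore meets the target and costs at most
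$$c(O_1)+(2+6\delta)B_1+\delta B\le(2+O(\delta))B^\star.$$
Draw $\lceil50/\delta\rceil$ samples for each guess, and return the cheapest feasible set. ∎
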